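# Bounds on the Number of Hidden Neurons for a Given Task in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the least number $h$ of signum neurons with which a one-hidden-layer perceptron can construct a *given* dichotomy. The input dimension $n\ge2$ is fixed, and the inputs have $B$-bit integer coordinates. Let $s$ be the number of hyperplanes needed to separate the two classes, and let $\nu=2\lfloor n/2\rfloor$. It is shown that $s\le h\le C_n s^{2n}B^{\nu}\log B$, however many inputs there are, and that the exponent $\nu$ cannot be lowered. Hence, on such inputs, one hidden layer can replace a layered signum network of any depth at a cost polynomial in its size and in $B$. A network with a number of hidden neurons polynomial in $h$ and $B$ can be constructed in polynomial time. The dependence on $B$ is unavoidable when $n\ge5$: for every $\varepsilon>0$, it is then NP-hard to distinguish $h\le B^{\varepsilon}$ from $h\ge B^{1-\varepsilon}$.

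## I. INTRODUCTION

THE designer of a multilayer perceptron (MLP) has one task in hand and wants to know "*how many hidden neurons does this task need, and can a network of about that size be found?*". The classical bounds concern the hardest task on a given input set. Huang and Huang [1] showed that $k-1$ hidden neurons realize every function on $k$ points of $E^n$, and that some functions need that many. Baum [2] obtained about $k/n$ for dichotomies of points in general position. Both bounds grow with the amount of data, even if the task is simple. This paper examines the minimum for an individual task, called $h(S,f)$ in [1], mainly for dichotomies.

Two features of the setting need comment. First, the dimension is fixed, because in growing dimension the learning of such networks is hard under cryptographic assumptions [3]. Second, the precision $B$ of the inputs is a parameter, because some regions bounded by a few hyperplanes cannot be formed exactly by any finite hidden layer [4], [5].

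The first question is "*what property of a task determines the number of hidden neurons?*". The hidden hyperplanes must at least separate inputs with different outputs, a condition used in [1] to bound injective functions from below. Section II proves a converse. If $s$ hyperplanes separate the classes, a number of hidden neurons polynomial in $s$ and $B$ suffices. General approximation theorems [6], [7], applied to a smoothed class indicator, give bounds that are powers of the resolution $2^B$. For smooth neurons that can imitate polynomials, one could use rational approximation of the signum as in [8]. Signum neurons cannot imitate polynomials accurately enough, and a different identity is used here.

Section III shows how to find such a network in polynomial time. Exact training algorithms, such as that of [9], are polynomial when the number of neurons is also fixed. No such restriction is made here.

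Section IV shows that the power of $B$ in Section II is the best possible, and that the exponent of $s$ is correct within a factor of two.

The remaining question is "*if a small network exists, can a network only polynomially larger be found, whatever the precision?*". Exact training is NP-hard [10], even in the plane [11], and so is exact minimization of the number of neurons in a related model [12]. These results leave open whether additional neurons remove the difficulty in fixed dimension. Section V shows that, for five or more inputs, no polynomial enlargement does so unless P = NP. To the author's knowledge, neither this result nor the guarantee of Section III was previously available.

Section VI restates the bounds as capabilities of an MLP of a given size and lists what remains open.

## II. AN UPPER BOUND IN TERMS OF THE SEPARATION NUMBER

An MLP with $m$ hidden neurons computes

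$$M(x)=c_0+\sum_{j=1}^m c_j\,\mathrm{sgn}(w_j^Tx-t_j),$$

where the weights and thresholds are arbitrary reals and $\mathrm{sgn}\,0=1$. On a finite set, the thresholds can be moved slightly so that no input lies on a hidden hyperplane.

Throughout, $S\subset E^n$ has $k$ elements, $n\ge2$, and $f$ is a nonconstant function on $S$. The set $S$ is a *$B$-bit set*, $B\ge2$, if all its coordinates are integers of absolute value at most $2^B$. In Sections II–IV, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$. Put

$$\nu=2\lfloor n/2\rfloor,\qquad r=\nu+1 .$$

*Definition 1:* For a dichotomy $f:S\to\{-1,1\}$, $h(S,f)$ is the least number of hidden neurons in an MLP with $f(x)M(x)>0$ for all $x\in S$.

*Definition 2:* The *separation number* $s(S,f)$ is the least number of hyperplanes, all disjoint from $S$, such that any two points with different values of $f$ are separated by one of them.

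Clearly $s\le k-1$. For dichotomies, $s\le h$.

The main step is to write a product of signum functions as an average of single neurons. For $a\in E^r$, define

$$\varphi(a)=2^{-r}\sum_{e\in\{-1,1\}^r}e_1\cdots e_r\,\mathrm{sgn}(e^Ta). \tag{1}$$

This function is unchanged when $a$ is multiplied by a positive number. It changes sign when one coordinate of $a$ does. Let $t=(1,t_2,\dots,t_r)$ with all $t_i>0$, let $t\circ u$ be the coordinatewise product, and let $d\mu=\prod_{i\ge2}dt_i/t_i$.

*Lemma 1:* For every $u\in E^r$, $\ \mu\{t:\varphi(t\circ u)\ne0\}\le C$.

*Proof:* If some $u_i=0$, then $\varphi(t\circ u)=0$. Otherwise regard $\mu$ as a measure on the rays of the positive orthant. It is invariant under scaling and permutation of the coordinates. It therefore suffices to bound the measure of the rays with $\varphi(a)\neq0$ and $a_1\ge\dots\ge a_r=1$.

If $\varphi(a)\ne0$, then $\mathrm{sgn}(e^Ta)$ depends on $e_r$, so $|a_1\pm a_2\pm\dots\pm a_{r-1}|\le1$ for some choice of signs. Given $a_2,\dots,a_{r-1}$, this confines $a_1\ge a_2$ to $2^{r-2}$ intervals of length two. The measure is thus at most

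$$2^{r-1}\int_1^\infty(\ln a_2)^{r-3}\,\frac{da_2}{a_2^2}<\infty .\qquad\nabla\nabla$$

For $A\ge2$, put $d\mu_A=\prod_{i\ge2}(e^{-t_i/A}-e^{-At_i})\,dt_i/t_i$. Then $0\le\mu_A\le\mu$, and $\mu_A$ has total mass $(2\ln A)^\nu$. Let $\kappa=(-\pi^2/4)^{\nu/2}$.

*Lemma 2:* If $1\le|u_i|\le U$ for all $i$, then

$$\int\varphi(t\circ u)\,d\mu_A=\kappa\prod_{i=1}^r\mathrm{sgn}\,u_i+O(UA^{-1/2}\ln A). \tag{2}$$

*Proof:* We may assume that every $u_i$ is positive. For $v\ne0$,

$$\mathrm{sgn}\,v=\frac2\pi\int_0^\infty\frac{\sin\lambda v}{\lambda}\,d\lambda,$$

and the partial integrals are uniformly bounded. Since $r$ is odd,

$$2^{-r}\sum_e e_1\cdots e_r\sin(\lambda e^Ta)=(-1)^{\nu/2}\prod_i\sin\lambda a_i .$$

Also,

$$\psi(v):=\int_0^\infty \sin(vt)\,(e^{-t/A}-e^{-At})\frac{dt}t=\arctan(Av)-\arctan(v/A).$$

By dominated convergence and Fubini's theorem, the left side of (2) equals

$$(-1)^{\nu/2}\,\frac2\pi\int_0^\infty\frac{\sin\lambda u_1}{\lambda}\,\Psi(\lambda)\,d\lambda,\qquad \Psi(\lambda)=\prod_{i\ge2}\psi(\lambda u_i).$$

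Replacing $\Psi$ by the constant $(\pi/2)^\nu$ gives $\kappa$. The error of this replacement is estimated on three ranges.

- For $\lambda<A^{-1/2}$, the integrands are $O(U)$. This range contributes $O(UA^{-1/2})$.
- For $A^{-1/2}\le\lambda\le A^{1/2}$, each factor of $\Psi$ is $\pi/2+O(UA^{-1/2})$. This range contributes $O(UA^{-1/2}\ln A)$.
- The function $\psi$ is unimodal on $(0,\infty)$ with values in $[0,\pi/2]$, so $\Psi$ has total variation $O(1)$. Integration by parts shows that $\lambda>A^{1/2}$ contributes $O(A^{-1/2})$. $\quad\nabla\nabla$

*Lemma 3:* Let $S$ be a $B$-bit set, and let $f:S\to[-1,1]$ have separation number $s$. Then, on $S$,

$$f(x)=\sum_{j=1}^N b_j\prod_{i=1}^r\mathrm{sgn}\,u_{ji}(x), \tag{3}$$

where $N\le Cs^n$, $|b_j|\le1$, and the $u_{ji}$ are affine functions with $1\le|u_{ji}|\le2^{CB}$ on $S$.

*Proof:* Enclose $S$ in the interior of a large simplex. The cells into which the $s$ hyperplanes cut it can be triangulated with $O(s^n)$ simplices in all [13, Sec. 6.5]. After a slight translation of the triangulation, no point of $S$ lies on the hyperplane of a facet, and $f$ is still constant on the points of each simplex.

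Let $\sigma_0,\dots,\sigma_n$ be the signs of the barycentric coordinates for one simplex. They are never all negative. So the indicator of the simplex equals, on $S$,

$$\prod_{i=0}^n\frac{1+\sigma_i}2+(-1)^n\prod_{i=0}^n\frac{1-\sigma_i}2 .$$

In the expansion, the product of all $n+1$ signs cancels. Each remaining product has at most $n\le r$ factors and can be padded with factors $\mathrm{sgn}\,1$. Summing over the simplices gives (3).

Finally, for each sign function $\sigma$ that occurs, the inequalities $\sigma(x)(w^Tx-t)\ge1$, $x\in S$, are solvable. By Cramer's rule, a multiple of a basic solution is an integer solution with entries at most $2^{CB}$ in absolute value. Use it as $u_{ji}$. $\quad\nabla\nabla$

It remains to replace the integral in (2) by a finite sum. Random sampling is the standard device for this [6]. Lemma 1 makes it unusually efficient, because most sampled terms vanish at any given input. We use the following result [14], [15].

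> For a family of events of VC dimension at most $d$, and $0<p,\eta\le1/2$, there is a sample of size $O(d\,\eta^{-2}p^{-1}\log(1/p))$ in which every event of probability at most $p$ has a frequency within $\eta p$ of its probability.

*Theorem 1:* Let $S$ be a $B$-bit set, and let $f:S\to[-1,1]$ have separation number $s$. Let $0<\varepsilon\le1/2$ and $L=B+\log(1/\varepsilon)$. Then an MLP with at most

$$C\,\varepsilon^{-2}s^{2n}L^\nu\log L$$

hidden neurons satisfies $|M-f|\le\varepsilon$ on $S$. In particular, for every dichotomy,

$$s\le h(S,f)\le C\,s^{2n}B^{\nu}\log B. \tag{4}$$

*Proof:* Apply Lemma 3, and put $U=2^{CB}$ and $A=(CUN/\varepsilon)^3$. Since $\log s\le\log k=O(B)$, we have $\ln A=O(L)$.

Choose $j$ uniformly from $1,\dots,N$. Choose $t$ according to the normalized measure $\mu_A$, and choose a sign $\zeta$ with mean $b_j$. Put

$$Y_x=\zeta\,\varphi(t\circ u_j(x)),\qquad V=N(2\ln A)^\nu/\kappa .$$

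By (2) and (3),

$$|f(x)-V\,\mathbf E\,Y_x|\le\varepsilon/2\qquad(x\in S). \tag{5}$$

The variable $Y_x$ takes its values in a fixed set of $O(1)$ numbers. By Lemma 1, each event $\{Y_x=v\}$ with $v\ne0$ has probability at most $p=C(2\ln A)^{-\nu}$. We have $p\le1/2$ if the constant in $A$ is large.

These events have VC dimension $O(1)$. Indeed, any $q$ triples $(j,t,\zeta)$ determine through (1) at most $2^rq$ affine functions of $x$, and these have $O(q^n)$ sign patterns.

Apply the sampling result with $\eta=c\varepsilon/N$. It gives a sample of size $O(\varepsilon^{-2}N^2L^\nu\log L)$. For every $x\in S$, the sample mean of $VY_x$ differs from its expectation by at most $C|V|\eta p\le\varepsilon/2$. By (1), this sample mean is the output of an MLP with $2^r$ hidden neurons for each sampled triple. $\quad\nabla\nabla$

*Corollary 1:* Suppose that a layered network of any depth constructs a dichotomy of a $B$-bit set, and that its first layer consists of $m$ signum neurons. Then one hidden layer of $Cm^{2n}B^\nu\log B$ neurons constructs the same dichotomy.

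*Proof:* Inputs with the same first-layer outputs receive the same label, so $s\le m$. $\quad\nabla\nabla$

## III. FUNCTION REALIZATION IN POLYNOMIAL TIME

The network in Theorem 1 was built from an optimal family of separating hyperplanes. The following procedure needs no knowledge of that family. It is a form of boosting [16]. What is new is that (5) guarantees a useful neuron at every step.

*Theorem 2:* For fixed $n$, there is a deterministic polynomial-time algorithm that, given a dichotomy $f$ of a $B$-bit set $S$, constructs it with at most

$$C\,s(S,f)^{2n}B^{2\nu}\log k\ \le\ C\,h(S,f)^{2n}B^{2\nu}\log k$$

hidden neurons. The output neuron takes a majority vote.

*Proof:* Take $\varepsilon=1/2$ in (5). The function $V\,\mathbf EY_x$ is $|V|$ times an average of functions $\pm\mathrm{sgn}(w^Tx-t)$. Multiply it by $f(x)$ and average over any probability distribution on $S$. It follows that some linearly separable dichotomy $g$ satisfies

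$$\mathbf E[fg]\ge\gamma:=\frac1{2|V|}\ge\frac{c}{s^nB^\nu} \tag{6}$$

under that distribution.

List the $O(k^n)$ linearly separable dichotomies of $S$, with a neuron for each. This takes polynomial time. Given $\tau\le1/2$, start with weights $W(x)=1$ and repeat the following step $m=2\tau^{-2}\lceil\log_2k\rceil$ times:

> Add to the network a neuron $g$ that maximizes $\sum_xW(x)f(x)g(x)$, and multiply each $W(x)$ by $1-\tau f(x)g(x)$.

Suppose that $\tau\le\gamma$. By (6), the total weight at the end is at most $k(1-\tau^2)^m$. A point on which at most half of the neurons are correct has weight at least $(1-\tau^2)^{m/2}$, which exceeds that total. So the majority vote is correct on all of $S$.

Try $\tau=1/2,1/4,\dots$ until the vote is correct. This happens for some $\tau>\gamma/2$, which gives the bound. All numbers involved are rationals of polynomial length. $\quad\nabla\nabla$

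*Remark:* Since $\log k=O(B)$, the size of this network is bounded independently of the number of examples. By the standard VC bounds [17], layered signum networks of any depth, on $B$-bit inputs of fixed dimension, can therefore be PAC-learned in polynomial time with one-hidden-layer networks as hypotheses.

## IV. LOWER BOUNDS FOR BINARY-VALUED FUNCTIONS

Lemma 1 says that a neuron can take part in forming a product of signs on only a bounded measure of scales. This also gives a lower bound.

*Theorem 3:*

1. Let $S$ consist of the integer points with $1\le|x_i|\le2^B$ for all $i$, and let $f(x)=\prod_i\mathrm{sgn}\,x_i$. Then $s(S,f)\le n$ and $h(S,f)\ge cB^\nu$.
2. For every integer $q\ge2$, some dichotomy of $\{1,\dots,q\}^n$ has $s\le nq$ and $h\ge cq^n/\log q$.

*Proof:* 1) The coordinate hyperplanes show that $s\le n$. For the lower bound we may assume that $n$ is even; otherwise fix the last coordinate at one. Thus $r=n+1$.

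Let $M$ construct $f$, with no input on a hidden hyperplane. Consider an integer vector $z$ with $2^{\lceil B/2\rceil}\le z_i<2^B$ for all $i$. We have

$$\sum_{e\in\{-1,1\}^n}e_1\cdots e_n\,M(e\circ z)>0 .$$

Hence the corresponding sum is nonzero for some hidden neuron $\mathrm{sgn}(w_0+w^Tx)$. Since $n$ is even, that sum is $2^n\varphi(w_0,w_1z_1,\dots,w_nz_n)$. Assign the cube $z+[0,1]^n$ to this neuron.

A cube assigned to the neuron either lies in the set $\{t:\varphi(w_0,w\circ t)\ne0\}$ or meets one of the $2^n$ hyperplanes $w_0\pm w_1t_1\pm\dots\pm w_nt_n=0$. The cubes of the first kind have total $\mu$-measure $O(1)$, by Lemma 1. Each of those hyperplanes meets at most $n+1$ cubes in any column along the axis with the largest $|w_i|$. So the cubes of the second kind have measure $O(2^{-B/2}B^{n-1})=O(1)$.

All the cubes together have measure $(\lfloor B/2\rfloor\ln2)^n$. Therefore at least $cB^n$ neurons are needed.

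2) Axis-parallel hyperplanes give $s\le nq$. By the function-counting theorem [18], applied to each neuron, MLPs with $m$ hidden neurons construct at most $k^{Cm}$ dichotomies of the $k=q^n$ points. To construct all $2^k$ of them, we need $m\ge ck/\log k$. $\quad\nabla\nabla$

## V. A LOWER BOUND FOR POLYNOMIAL-TIME CONSTRUCTIONS

Theorem 3 explains the presence of $B$ when a network is compared with $s$. It does not explain why $B$ should appear when an algorithm is compared with $h$ itself. This section shows that it must.

The proof is a reduction from 3SAT in three steps. Section V-A produces a system of probability tables that has a solution of small support only if the formula is satisfiable. Section V-B converts it into inequalities with three terms each. Section V-C converts those inequalities into labeled points of $E^5$.

Finding sparse solutions of linear systems has long been known to be hard to approximate within almost polynomial factors [19]. A much larger gap is needed here. Recovering a true solution from short, locally consistent lists is the theme of [20]. The idea of obtaining a polynomial gap from sparse tables of polynomial values, without the PCP theorem, is recalled from a 2026 result of OpenAI on the closest vector problem. Neither result is used below.

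### A. Tables of Small Support

Consider a 3SAT formula with $N$ clauses. By repeating clauses, we may take $N$ to be a large power of two. Introduce a binary coordinate for each pair of clauses and each variable they share, and pad to $d=3N^2$ coordinates.

Each assignment that satisfies clause $v$ gives a vector in $\mathbb F_2^d$. This vector records the value of the relevant variable in every coordinate that involves $v$, and is zero elsewhere. Let $A_v$ be the set of these at most seven vectors. The formula is satisfiable if and only if $0\in\sum_vA_v$.

Place the clauses at the leaves of a complete binary tree. For an inner node $v$ with children $v',v''$, put $A_v=A_{v'}+A_{v''}$.

Fix an integer $D\ge2$, and set

$$\delta=\frac1{20N^2},\qquad H=N^D,\qquad T=H^D-1 .$$

Let $q$ be the least power of two with $q\ge dHD/\delta$, and let $\Sigma=\mathbb F_q^D$. In what follows, $N$ is large in terms of $D$, and the constants in $O(1/D)$ are absolute.

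Regard $z\in\mathbb F_2^d$ as a polynomial of degree less than $d$ over $\mathbb F_q$. Fix an irreducible polynomial $F$ of degree $d$, which can be found in polynomial time [21]. For $y\in\mathbb F_q$, define

$$g_y(z)=\big((z^{H^i}\bmod F)(y)\big)_{0\le i<D}\in\Sigma .$$

These maps are additive, because $H$ and $q$ are powers of two [22]. The expander theorem of Guruswami, Umans, and Vadhan [23, Theorem 3.3] states that $\sum_y|g_y(Z)|\ge(q-(d-1)(H-1)D)|Z|$ whenever $|Z|\le H^D$. Thus, for uniformly random $y$,

$$\mathbf E_y|g_y(Z)|\ge(1-\delta)|Z|\qquad\text{if }|Z|\le T+1. \tag{7}$$

*Observation 1:* Let $z$ be drawn from a distribution with at most $T+1$ support points. There are maps $\mathrm{dec}_y$ from $\Sigma$ to the support such that $\Pr_{y,z}[\mathrm{dec}_y(g_y(z))\ne z]\le\delta$.

*Proof:* Order the support by decreasing probabilities $p_1\ge p_2\ge\cdots$, and let $Z_j$ consist of the first $j$ points. Let $\mathrm{dec}_y(a)$ be the first point with image $a$, or any support point if there is none. Exactly $|g_y(Z_j)|$ points of $Z_j$ are decoded correctly. By (7), the probability of success is

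$$\sum_j(p_j-p_{j+1})\,\mathbf E_y|g_y(Z_j)|\ge1-\delta.\qquad\nabla\nabla$$

A *table* is an unknown probability distribution on a specified finite set. For all $y,y'\in\mathbb F_q$, introduce the following tables:

- $P_{v,y,y'}$ on $\Sigma^2$, for every node $v$;
- $Q_{v,y,y'}$ on $\Sigma^4$ and $R_{v,y}$ on $\Sigma^2$, for every inner node $v$;
- $U_v$ on $A_v$, for every leaf $v$;
- one table $\Omega$ on a one-point set.

Each of the following *conditions* requires a given map to carry one table to another.

1. At a leaf $v$, the map $(g_y,g_{y'})$ carries $U_v$ to $P_{v,y,y'}$.
2. At an inner node $v$, the five maps that send $(a,a',b,b')$ to
$$(a,a'),\quad(b,b'),\quad(a+b,\,a'+b'),\quad(a,b),\quad(a',b')$$
carry $Q_{v,y,y'}$ to $P_{v',y,y'}$, $P_{v'',y,y'}$, $P_{v,y,y'}$, $R_{v,y}$, and $R_{v,y'}$, respectively.
3. The map with value $(0,0)$ carries $\Omega$ to each $P_{\mathrm{root},y,y'}$. The constant map carries every table to $\Omega$.

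There are $O(Nq^2)=T^{O(1/D)}$ tables and conditions. Each table has at most $q^{4D}=T^{4+O(1/D)}$ entries.

*Lemma 4:* If the formula is satisfiable, all conditions can be met by point masses. Conversely, suppose that every table has at most $T$ support points and every condition holds within total variation distance $\delta$. Then the formula is satisfiable.

*Proof:* Suppose first that vectors $z_v\in A_v$ at the leaves add up to zero. Let $z_v$ at an inner node be the sum over the leaves below it. Concentrate each table at the corresponding values of $z_v$, $g_y(z_v)$, and $g_{y'}(z_v)$, using the two children for $Q$ and $R$. All conditions hold, by additivity.

For the converse, write $\|\cdot\|$ for total variation distance. For each node $v$, we construct a distribution $\pi_v$ on $A_v$ with at most $T$ support points, and we bound

$$\Delta_v=\mathbf E_{y,y'}\big\|P_{v,y,y'}-(g_y,g_{y'})\pi_v\big\| .$$

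At a leaf, take $\pi_v=U_v$. Then $\Delta_v\le\delta$.

At an inner node, let $\mathrm{dec}'_y$ and $\mathrm{dec}''_y$ be the decoders for $\pi_{v'}$ and $\pi_{v''}$. Call $(a,a',b,b')$ *good* for $(y,y')$ if there are $z',z''$ with

$$(a,a')=(g_y,g_{y'})(z'),\qquad \mathrm{dec}'_y(a)=\mathrm{dec}'_{y'}(a')=z',$$
$$(b,b')=(g_y,g_{y'})(z''),\qquad \mathrm{dec}''_y(b)=\mathrm{dec}''_{y'}(b')=z''.$$

Let $\chi(y,y')$ be the probability, under $Q_{v,y,y'}$, that the tuple is not good. By Observation 1 and the first two maps in condition 2,

$$\mathbf E\chi\le\Delta_{v'}+\Delta_{v''}+6\delta .$$

Let $\pi^y$ be the image of $R_{v,y}$ under $(a,b)\mapsto\mathrm{dec}'_y(a)+\mathrm{dec}''_y(b)$. It is a distribution on $A_v$ with at most $T$ support points. On a good tuple, decoding with $y$ and with $y'$ gives the same sum $z'+z''$. The image of that sum under $(g_y,g_{y'})$ is $(a+b,a'+b')$. The last three maps in condition 2 therefore give

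$$\|\pi^y-\pi^{y'}\|\le\chi(y,y')+2\delta,\qquad \big\|P_{v,y,y'}-(g_y,g_{y'})\pi^y\big\|\le\chi(y,y')+2\delta .$$

Choose $y_0$ with $\mathbf E_y\|\pi^y-\pi^{y_0}\|\le\mathbf E\chi+2\delta$, and set $\pi_v=\pi^{y_0}$. Then

$$\Delta_v\le2(\Delta_{v'}+\Delta_{v''})+16\delta .$$

The tree has height $\log_2N$, so $\Delta_{\mathrm{root}}\le7N^2\delta$. By condition 3, if $z$ is drawn from $\pi_{\mathrm{root}}$, then

$$\Pr_{y,z}[g_y(z)=0]\ge1-8N^2\delta=3/5 .$$

Suppose that $0\notin A_{\mathrm{root}}$, and mix $\pi_{\mathrm{root}}$ equally with the point mass at $0$. For each $y$, any decoder errs either at $0$ or at every nonzero $z$ with $g_y(z)=0$. Its error probability is thus at least $3/10$, which contradicts Observation 1. Hence $0\in A_{\mathrm{root}}$. $\quad\nabla\nabla$

### B. Inequalities with Three Terms

*Definition 3:* A *three-term system* has three vectors of real unknowns, $\alpha$, $\beta$, and $\gamma$. Each of its constraints prescribes the strict sign of one expression $\alpha_a\pm\beta_b\pm\gamma_c$, and no expression is given both signs. A *change* in a vector is a pair of unequal consecutive entries.

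*Lemma 5:* A three-term system with $T^{4+O(1/D)}$ unknowns and constraints can be constructed in polynomial time so that the following hold.

1. If the formula is satisfiable, there is a solution with $T^{O(1/D)}$ changes in all.
2. If there is a solution in which $\alpha$ has at most $T$ changes, the formula is satisfiable.

*Proof:* Introduce a variable for each table entry, and let $x_\Omega$ be the entry of $\Omega$. Each condition says that certain entries are sums of others. Evaluate these sums by balanced binary trees of equations

$$x_a+x_b=x_c, \tag{8}$$

with new variables for the partial sums. A *zero variable* is one with the equation $x+x=x$. Use such variables to fill out sums with fewer than two terms. List all the variables in order, with an additional zero variable inserted immediately before each one.

Let $J=T^{4+O(1/D)}$ bound the numbers of variables and equations. Point masses that meet the conditions give a solution of (8) in zeros and ones, with $x_\Omega=1$ and with $O(Nq^2\log J)$ ones.

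Let $\ell=\lceil3\log_2J\rceil$. For each variable $x_v$, introduce unknowns $\alpha_v,\beta_v,\gamma_v^-,\gamma_v^+$. Introduce also $\beta_*$, $\gamma_*$, and $\alpha'_j,\beta'_j,\gamma'_j$ for $0\le j<\ell$. Write $\alpha'_\ell$ for $\alpha_\Omega$. Arrange each of the three vectors block by block, keeping the order of the variables within a block. For all variables $v$, all equations (8), and all $j<\ell$, impose

$$|\alpha_v-\beta_v|<\gamma_*,\qquad \alpha_v-\beta_*<\gamma_v^-,\qquad\gamma_v^+<\alpha_v+\beta_*, \tag{9}$$

$$\gamma_c^-<\alpha_a+\beta_b<\gamma_c^+,\qquad \alpha_v+\beta_*+\gamma_*>0, \tag{10}$$

$$\alpha'_0>\beta_*+\gamma_*,\qquad\beta'_j>\alpha'_j+\gamma_*,\qquad\gamma'_j>\alpha'_j+\beta_*,\qquad\alpha'_{j+1}>\beta'_j+\gamma'_j. \tag{11}$$

This is a three-term system.

1) Given the solution $x$ in zeros and ones, take

$$\beta_*=\gamma_*=1,\qquad \alpha'_j=8\cdot3^j,\qquad\beta'_j=\gamma'_j=\alpha'_j+2,$$
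$$\alpha_v=\beta_v=8\cdot3^\ell x_v,\qquad\gamma_v^\pm=\alpha_v\pm\tfrac12 .$$

These values satisfy (9)–(11) and have $O(Nq^2\log J)=T^{O(1/D)}$ changes.

2) In any solution, (9) and (10) force $\beta_*>0$ and $\gamma_*>0$. With $u=\beta_*+\gamma_*$, they also give

$$|\alpha_a+\alpha_b-\alpha_c|<u\ \text{ for every equation (8)},\qquad\alpha_v>-u\ \text{ for every }v .$$

By (11), $\alpha_\Omega>2^\ell u\ge J^3u$.

Every zero variable has $|\alpha_v|<u$. So each entry $\alpha_v\ge u$ is immediately preceded by a change, and there are at most $T$ such entries. Replace all the other entries by zero, and divide by $\alpha_\Omega$.

The resulting tables are nonnegative and have at most $T$ nonzero entries. They meet each condition with total absolute error $O(Ju/\alpha_\Omega)=O(J^{-2})$. In particular, each has total mass $1+O(J^{-2})$. After normalization, they meet each condition within $O(J^{-2})\le\delta$. Lemma 4 now applies. $\quad\nabla\nabla$

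### C. From Inequalities to Points in Five Dimensions

The input coordinates are divided into three groups, and the system is repeated with the groups at many different relative scales. A neuron can respond to two groups at once at only a few of these scales. A small network is therefore additive in the three groups at some scale.

*Lemma 6:* Consider a three-term system with $J'$ constraints and vectors of length at most $W$. In time polynomial in $J'$, $W$, and $T$, one can construct a dichotomy $f$ of a $B$-bit set $S\subset E^5$ with

$$k\le(6T+1)J',\qquad T\le B=O(T\log(TW)),$$

such that the following hold.

1. If the system has a solution with $m$ changes in all, then $h(S,f)\le m+2$.
2. If $h(S,f)\le T$, the system has a solution in which $\alpha$ has at most $T$ changes.

*Proof:* Index each vector from one. Put $I=6T+1$ and $K=(17I(W+2)^2)^2$. For $1\le i\le I$, let $\theta_i=i/(2I)$ and $\rho_i=K^{-i}$. For each constraint on $\alpha_a+\sigma\beta_b+\tau\gamma_c$, where $\sigma,\tau=\pm1$, the $i$-th *copy* contains the point

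$$\big(a+\theta_i,\ \ \sigma\rho_i,\ \ \sigma\rho_i(b+\theta_i),\ \ \tau\rho_i^2,\ \ \tau\rho_i^2(c+\theta_i)\big). \tag{12}$$

Its label is the prescribed sign. Different expressions or copies give different points. Multiplication by $2IK^{2I}$ makes all coordinates integers and gives the stated $B$. This scaling does not affect $h$, so we work with (12).

1) At the point (12), and for any integer $j$, the neurons

$$\mathrm{sgn}\big(x_1-(j+\tfrac34)\big),\qquad\mathrm{sgn}\big(x_3-(j+\tfrac34)x_2\big),\qquad\mathrm{sgn}\big(x_5-(j+\tfrac34)x_4\big)$$

have outputs $\mathrm{sgn}(a-j-\frac12)$, $\sigma\,\mathrm{sgn}(b-j-\frac12)$, and $\tau\,\mathrm{sgn}(c-j-\frac12)$. These do not depend on $i$. Take one such neuron for each change, together with $\mathrm{sgn}\,x_2=\sigma$ and $\mathrm{sgn}\,x_4=\tau$. A linear combination of them and a constant equals $\alpha_a+\sigma\beta_b+\tau\gamma_c$ at every point (12).

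2) At the point (12), the argument of any neuron has the form

$$\lambda_1(a+\theta_i)+\sigma\rho_i\,\lambda_2(b+\theta_i)+\tau\rho_i^2\,\lambda_3(c+\theta_i), \tag{13}$$

where $\lambda_1,\lambda_2,\lambda_3$ are affine functions of one variable. Let $|\lambda|$ denote the larger absolute value of the two coefficients of $\lambda$. We claim that, for all but at most one $i$,

$$\frac{|\lambda|}{8I(W+1)}\le|\lambda(a+\theta_i)|\le(W+2)|\lambda|\qquad(1\le a\le W). \tag{14}$$

The upper bound is clear. If the slope of $\lambda$ is at most $|\lambda|/(2W+2)$ in absolute value, then all these values have absolute value at least $|\lambda|/2$. Otherwise, note that the numbers $a+\theta_i$ are at least $1/(2I)$ apart. At most one of them is closer than $1/(4I)$ to the root of $\lambda$, and (14) follows.

Consider next the numbers $|\lambda_1|$, $\rho_i|\lambda_2|$, and $\rho_i^2|\lambda_3|$. The ratio of two nonzero ones lies strictly between $K^{-1/2}$ and $K^{1/2}$ for at most one $i$.

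Thus each neuron has at most six exceptional copies. On any other copy, the term of (13) that corresponds to the largest of the three numbers exceeds the other two together in absolute value, at every point. This follows from (14) and the choice of $K$. On such a copy the neuron is therefore constant or equal to one of

$$\mathrm{sgn}\,\lambda_1(a+\theta_i),\qquad\sigma\,\mathrm{sgn}\,\lambda_2(b+\theta_i),\qquad\tau\,\mathrm{sgn}\,\lambda_3(c+\theta_i).$$

If the MLP has at most $T$ hidden neurons, some copy is exceptional for none of them. On that copy, collecting the neurons of each kind expresses the output as $\alpha_a+\sigma\beta_b+\tau\gamma_c$, with the constants absorbed in $\alpha$. These vectors solve the system. Each neuron contributes at most one change to $\alpha$. $\quad\nabla\nabla$

*Theorem 4:* Let $n\ge5$ and $0<\varepsilon<1/2$ be fixed. For dichotomies $f$ of $B$-bit sets $S\subset E^n$ with $k\le B^{5+\varepsilon}$, it is NP-hard to distinguish

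$$h(S,f)\le B^\varepsilon\qquad\text{from}\qquad h(S,f)\ge B^{1-\varepsilon}.$$

*Proof:* Apply Lemmas 5 and 6, and append zero coordinates if $n>5$. For fixed $D$, this is a deterministic polynomial-time reduction. It gives $T\le B=O(T\log T)$ and $k\le T^{5+O(1/D)}$. A satisfiable formula gives $h\le T^{O(1/D)}$, and an unsatisfiable one gives $h>T$. Take $D$ large in terms of $\varepsilon$. $\quad\nabla\nabla$

*Corollary 2:* Let $n\ge5$, and let $a,\varepsilon>0$ be any constants. Unless P = NP, no polynomial-time algorithm constructs every dichotomy in $E^n$ with

$$O\big(h(S,f)^aB^{1-\varepsilon}\big)\qquad\text{or with}\qquad O\big(h(S,f)^ak^{1/5-\varepsilon}\big)$$

hidden neurons.

*Proof:* We may assume that $\varepsilon<1/5$. Apply Theorem 4 with a parameter $\varepsilon'$ that is small in terms of $a$ and $\varepsilon$. If $h\le B^{\varepsilon'}$ and $B$ is large, either algorithm returns fewer than $B^{1-\varepsilon'}$ neurons. In the other case, no such network exists. $\quad\nabla\nabla$

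## VI. CONCLUSION

The bounds can be read as statements about an MLP with $m$ hidden signum neurons and a fixed number $n\ge2$ of inputs. It constructs every dichotomy of a $B$-bit set whose classes are separated by at most $c\,(m/(B^\nu\log B))^{1/(2n)}$ hyperplanes, regardless of the number of points. It fails on some dichotomy separated by $C(m\log m)^{1/n}$ hyperplanes. For a fixed number $s\ge n$ of separating hyperplanes, the largest precision at which it can construct all such dichotomies is about $m^{1/\nu}$ bits, up to a logarithmic factor. Any dichotomy that it constructs can be reconstructed from the data in polynomial time, with a number of neurons polynomial in $m$ and $B$. For $n\ge5$, a number polynomial in $m$ alone cannot be achieved unless P = NP.

Several points remain open. The best exponent of $s$ in (4) lies between $n$ and $2n$. For polynomial-time constructions with $n\ge5$, the best exponent of $B$ lies between $1$ and $2\nu$, apart from a factor $\log k$. Theorem 4 does not cover $n=2,3,4$. Finally, real-valued functions have been realized here only to a prescribed accuracy, and the exact realization considered in [1] is not addressed.
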